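# SPATIO-TEMPORALLY SPARSE OPTIMAL CONTROL OF SEMILINEAR PARABOLIC EQUATIONS WITHOUT TIKHONOV TERM AND CONTROL BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking problems for semilinear parabolic equations in dimension $n\le3$ are studied for three norms that promote spatio-temporal sparsity. Control and observation act on the whole domain, the target and the initial state are bounded, and the elliptic operator is symmetric. The nonlinearity vanishes at zero and its derivative is bounded below, but it may grow arbitrarily fast. We prove estimates for the optimal states that are independent of the Tikhonov parameter and of the control bounds: an energy estimate for all three norms, and an $L^\infty$ estimate for directional sparsity. The problems with measure-valued controls are shown to be solvable and to be the limits of the regularized ones. For $n=2,3$, their solutions contain no point source that is at rest or moves with a Hölder exponent above $1/n$. For the heat equation, every exponent below $1/n$ is possible for one of the norms.

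## 1. Introduction

We consider the optimal control problems

$$(\mathrm P_\nu)\quad\begin{cases}\text{Minimize } J_\nu(u)=\dfrac12\|y_u-y_d\|_{L^2(\Omega_T)}^2+\dfrac\nu2\|u\|_{L^2(\Omega_T)}^2+\mu\,j(u)\\[1mm] \alpha\le u\le\beta\ \text{ a.e. in }\Omega_T=\Omega\times(0,T),\end{cases}$$

where $\nu\ge0$, $\mu>0$, $-\infty<\alpha<0<\beta<\infty$, and $y_u$ solves

$$\partial_ty+Ay+a(x,t,y)=u\ \text{ in }\Omega_T,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0.\tag{1.1}$$

The functional $j$ is one of the norms

$$j_1(u)=\|u\|_{L^1(\Omega_T)},\qquad j_2(u)=\|u\|_{L^2(0,T;L^1(\Omega))},\qquad j_3(u)=\|u\|_{L^1(\Omega;L^2(0,T))},$$

and we write $(\mathrm P^i_\nu)$ when $j=j_i$. Casas, Herzog and Wachsmuth [7] gave first and second-order conditions for these problems; see also [3]. They showed that the spatial support of an optimal control may move for $j_2$, whereas it is fixed for $j_3$, the directional sparsity functional of [15].

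In that theory the bounds $\alpha,\beta$ keep the state bounded and so control the nonlinearity. Like the Tikhonov term, they also force the control to spread out. If both are dropped, one arrives at problems $(\mathrm P^i)$ with measure-valued controls. The control space of $(\mathrm P^2)$ contains moving point sources, and that of $(\mathrm P^3)$ contains fixed point sources with time-dependent intensities. These are the objects sought in actuator placement.

Two questions arise. Does $(\mathrm P^i)$ have a solution when $a$ grows so fast that (1.1) is not solvable for all measures [2]? And how far do optimal controls actually concentrate?

We answer them under Assumptions 1–3 below: $n\le3$, $A$ is symmetric, $y_0$ and $y_d$ are bounded, $a(\cdot,\cdot,0)=0$, and $\partial_ya$ is locally bounded and bounded below.

1. The optimal states of $(\mathrm P_\nu)$ are bounded in $L^2(0,T;H^1_0(\Omega))$ independently of $\nu,\alpha,\beta$ (Theorem 3.1). For $j_3$ they are even uniformly bounded in $L^\infty(\Omega_T)$ (Theorem 3.2). This is the central estimate of the paper.
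2. All three problems $(\mathrm P^i)$ have solutions, and all optimal states have finite energy. For $j_1$ and $j_3$ the optimal states are bounded and an optimality system holds (Theorems 4.1 and 4.4).
3. $(\mathrm P_\nu^i)$ converges to $(\mathrm P^i)$. For $j_1$ and $j_3$ the optimal values differ by $O(\sqrt\nu+|\alpha|^{-1}+\beta^{-1})$ (Theorem 4.3).
4. For $n=2,3$, optimal controls put no mass on compact spatial sets of zero capacity, nor on trajectories with Hölder exponent above $1/n$ (Theorem 5.1).

Theorem 5.3 shows that these results are sharp for the heat equation with $n=2,3$. A compact set carries a nonzero solution of $(\mathrm P^3)$ for some bounded target exactly when it has positive capacity. A single point source moving with any prescribed Hölder exponent below $1/n$ can solve $(\mathrm P^2)$. The exponents in item 3 cannot be improved for $j_3$. For $j_2$ and $n=2$, the optimal state can be unbounded.

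For linear parabolic equations, measure-valued problems corresponding to $j_1$, $j_2$ and $j_3$ were introduced in [9], [6] and [17], respectively. In the elliptic case, Pieper and Vexler [19] discovered that a bounded target yields a bounded optimal state, which excludes Dirac measures. This was extended to subcritical nonlinearities in [8]. Ponce and Wilmet [20] proved existence and boundedness for arbitrary monotone nonlinearities. Related regularity results are known for the biharmonic obstacle problem [5] and for state-constrained parabolic problems [11].

Our treatment of $(\mathrm P^1)$ is a parabolic adaptation of the truncation argument of [20]. That argument relies on Kato's inequality, which controls the total mass of a measure but not the norms $j_2$ and $j_3$. For these two norms our results are, to our knowledge, new even for the heat equation. We use that the norms do not increase under the semigroup generated by $-(\partial_t+A)$. Deriving regularity from such an invariance goes back to Brezis and Stampacchia [4]. Truncating the nonlinearity and removing the truncation by uniform estimates is a known device; see [10] for a problem with $\nu>0$.

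Section 2 collects the assumptions and tools. The uniform estimates are proved in Section 3 and applied to the measure-valued problems in Section 4. Section 5 deals with concentration and contains the examples.

## 2. Assumptions and preliminary results

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded Lipschitz domain and $T>0$.

**Assumption 1.** $Ay=-\operatorname{div}(\mathbf A\nabla y)$, where $\mathbf A\in L^\infty(\Omega;\mathbb R^{n\times n})$ is symmetric and $\mathbf A\xi\cdot\xi\ge\Lambda|\xi|^2$ for some $\Lambda>0$.

**Assumption 2.** $a$ is a Carathéodory function of class $C^1$ in $y$. There are $\kappa\ge0$ and constants $C_M$, $M>0$, such that for a.a. $(x,t)$

$$a(x,t,0)=0,\qquad\partial_ya(x,t,y)\ge-\kappa\ \ \forall y\in\mathbb R,\qquad|\partial_ya(x,t,y)|\le C_M\ \ \forall|y|\le M.$$

**Assumption 3.** $y_0\in L^\infty(\Omega)$, $y_d\in L^\infty(\Omega_T)$ and $\mu>0$.

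These assumptions hold throughout. They cover $a=y^3-y$ and $a=e^y-1$. We write $a(y)$ for $a(\cdot,\cdot,y)$ and $\|\cdot\|_q$ for the norm of $L^q(\Omega_T)$. The norm and inner product of $L^2(0,T)$ are $|\cdot|_T$ and $(\cdot,\cdot)_T$. Integrals without a domain are taken over $\Omega_T$.

Since $a(y)+\kappa y$ is nondecreasing, we have, for $M>0$ and $z$ between $0$ and $y$,

$$|a(y)y|\le a(y)y+2\kappa y^2,\qquad|a(y)|\le MC_M+\frac{|a(y)y|}M,\qquad|a(z)|\le|a(y)|+2\kappa|y|.\tag{2.1}$$

Fix $\vartheta\in C^2(\mathbb R)$ with $0\le\vartheta'\le1$, $\vartheta(r)=r$ for $|r|\le1$, and $\vartheta'(r)=0$ for $|r|\ge2$. Put $\vartheta_k(r)=k\vartheta(r/k)$ and $a_k(y)=a(\vartheta_k(y))$. Then $a_k$ has the global Lipschitz constant $C_{2k}$, and it satisfies Assumption 2 with the same $\kappa$ and $C_M$ as $a$.

### 2.1. A semigroup in space and time

The Dirichlet semigroup $e^{-sA}$ has a symmetric kernel $h$ with

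$$0\le h(s,x,x')\le Cs^{-n/2}e^{-c|x-x'|^2/s},\qquad\int_\Omega h(s,x,x')\,dx'\le1;$$

see [13]. It is strongly continuous on $C_0(\Omega)$ [1]. The operators $A^{-1}$ and $Ae^{-sA}$, $s>0$, are bounded from $L^2(\Omega)$ to $L^\infty(\Omega)$. Extending functions by zero outside $(0,T)$, we set

$$(P_sf)(t)=e^{-sA}f(t-s),\qquad R_s=\frac1s\int_0^sP_\sigma\,d\sigma,\qquad G=\int_0^TP_\sigma\,d\sigma.$$

The adjoint of $P_s$ is $(P_s^*f)(t)=e^{-sA}f(t+s)$. The function $Gf$ solves $\partial_tz+Az=f$ with $z(0)=0$, and $G^*f$ solves $-\partial_tz+Az=f$ with $z(T)=0$. The semigroup law gives

$$sR_s=(I-P_s)G,\qquad GR_s=R_sG.\tag{2.2}$$

For $0<s\le T$, the norm of $e^{-sA}$ is at most $Cs^{-9/16}$ from $L^{8/3}$ to $L^\infty$, and at most $Cs^{-6/7}$ from $L^1$ to $L^{7/3}$. The inequalities of Hölder and Young therefore give

$$\Big\|\int_0^sP_\sigma^*f\,d\sigma\Big\|_\infty\le Cs^{1/16}\|f\|_{8/3},\qquad\|Gf\|_{7/3}\le Cj_2(f).\tag{2.3}$$

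For $u\in L^\infty(\Omega_T)$, equation (1.1) has a unique solution $y_u\in W(0,T)\cap L^\infty(\Omega_T)$, where $W(0,T)=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. By the comparison principle,

$$|y_u|\le e^{\kappa T}\big(\|y_0\|_{L^\infty(\Omega)}+G|u|\big).\tag{2.4}$$

We also use the standard chain rule. Let $z\in W(0,T)\cap L^\infty(\Omega_T)$ solve $\partial_tz+Az=f\in L^\infty(\Omega_T)$, and let $\Theta(t,z)$ be of class $C^2$ with $\Theta(t,0)=0$. Testing with $\Theta_z\,G^*\phi$ for bounded $\phi$ shows that

$$\Theta(t,z)=e^{-tA}\Theta(0,z(0))+G\big(\Theta_t+\Theta_zf-\Theta_{zz}\,\mathbf A\nabla z\cdot\nabla z\big).\tag{2.5}$$

### 2.2. Measure-valued controls

Let $\mathcal C=C_0(\Omega\times[0,T))$, and let $\mathcal M=\mathcal C^*$ be the space of finite measures on $\Omega\times[0,T)$. For $\phi\in\mathcal C$ put

$$j_1^\circ(\phi)=\|\phi\|_\infty,\qquad j_2^\circ(\phi)=\|\phi\|_{L^2(0,T;C_0(\Omega))},\qquad j_3^\circ(\phi)=\sup_{x\in\Omega}|\phi(x)|_T.$$

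The formula $j(u)=\sup\{\langle u,\phi\rangle:j^\circ(\phi)\le1\}$ extends $j$ to a weak-$*$ lower semicontinuous functional $\mathcal M\to[0,\infty]$. We have $j_1\le\sqrt Tj_2\le\sqrt Tj_3$. The domains of $j_2$ and $j_3$ are the spaces $L^2_{w^*}(0,T;\mathcal M(\Omega))$ and $\mathcal M(\Omega;L^2(0,T))$ of [6] and [17].

By the De Giorgi–Nash estimate ([18], Thm. III.10.1), $G^*$ maps $L^{8/3}(\Omega_T)$ boundedly into a Hölder space, and hence compactly into $\mathcal C$. By duality, $G$ maps weak-$*$ convergent sequences in $\mathcal M$ to strongly convergent sequences in $L^{8/5}(\Omega_T)$.

The operators $P_s$ and $R_s$ also extend to $\mathcal M$ by duality, and (2.2) persists. Thus $R_su$ is a function. Moreover $R_su\rightharpoonup^*u$ as $s\to0$, so $G$ is injective. Since $j^\circ(P_s^*\phi)\le j^\circ(\phi)$ in all three cases,

$$j(P_su)\le j(u),\qquad j(R_su)\le j(u).\tag{2.6}$$

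Put $y^0(t)=e^{-tA}y_0$. A pair $(y,u)\in L^2(\Omega_T)\times\mathcal M$ is *admissible* if $j(u)<\infty$, $a(y)\in L^1(\Omega_T)$ and

$$y=y^0+G(u-a(y)).\tag{2.7}$$

This is the usual formulation of (1.1) by transposition. The measure-valued problem is

$$(\mathrm P)\qquad\text{Minimize } J(y,u)=\tfrac12\|y-y_d\|_2^2+\mu\,j(u)\ \text{ over all admissible pairs.}$$

**Lemma 2.1.**

1. *Let $d,f\in L^1(\Omega_T)$ and $W\in L^\infty(\Omega_T)$ with $W\ge-\kappa$. If $d=G(f-Wd)$, then $|d|\le e^{\kappa T}G|f|$.*
2. *Let $(y,u)$ satisfy (2.7), let $(z,v)$ satisfy (2.7) with $b$ in place of $a$, and put $w=G(v-u)$. Suppose that $b=a_k$, or that $b=a$ and $y,z,w$ are bounded. Then*
$$|z-y|\le|w|+e^{\kappa T}G|a(y)-b(y+w)|.\tag{2.8}$$

*Proof.* By Gronwall's lemma, $d$ is unique and depends continuously on $f\in L^1(\Omega_T)$. So we may assume that $f$ is bounded. Then $e^{\kappa t}G|f|$ is a nonnegative supersolution for $\pm d$, which proves the first part.

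For the second part let $d=z-y-w$. Then $b(z)=b(y+w)+Wd$ with a bounded $W\ge-\kappa$, and the first part applies with $f=a(y)-b(y+w)$. $\square$

**Lemma 2.2.** *For every admissible $(y,u)$ there are $v_k\in L^\infty(\Omega_T)$ with $j(v_k)\le j(u)$ whose states $z_k$ for the nonlinearity $a_k$ converge to $y$ in $L^1(\Omega_T)$. For $j_2$ and $j_3$ they converge in $L^2(\Omega_T)$.*

*Proof.* We have $GR_su=R_sGu\to Gu$ in $L^1(\Omega_T)$. Taking $s$ small and truncating $R_su$ at a high level, we find a bounded $v_k$ with $j(v_k)\le j(u)$ and $(1+C_{2k})\|G(v_k-u)\|_1\le1/k$. By (2.1) and dominated convergence, $a_k(y)\to a(y)$ in $L^1(\Omega_T)$. Hence $z_k\to y$ in $L^1(\Omega_T)$ by (2.8). For $j_2$ and $j_3$, the sequence is bounded in $L^{7/3}(\Omega_T)$ by (2.3) and (2.4). $\square$

## 3. Estimates independent of the Tikhonov parameter and the control bounds

Let $\mathbb K$ be the feasible set of $(\mathrm P_\nu)$ and $\Psi(u)=\frac\nu2\|u\|_2^2+\mu j(u)$. For $u\in\mathbb K$ put $y=y_u$ and $V=\partial_ya(y)$, and let $p\in W(0,T)\cap\mathcal C$ solve

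$$-\partial_tp+Ap+Vp=y_d-y,\qquad p(T)=0.\tag{3.1}$$

We call $u$ *stationary* if

$$\int p\,(v-u)\le\Psi(v)-\Psi(u)\qquad\forall v\in\mathbb K.\tag{3.2}$$

Problem $(\mathrm P_\nu)$ has a solution, and every local solution is stationary. See [7, Thms. 2.4 and 3.1], where the adjoint state is $-p$; those proofs use only one derivative of $a$.

We consider stationary controls with

$$\|y_d\|_\infty+\|y\|_2+j(u)\le R.\tag{3.3}$$

For global solutions, $J_\nu(u)\le J_\nu(0)$ provides an $R$ that is independent of $\nu,\alpha,\beta$. In this section, $C$ depends only on $R$, $\mu$, $\|y_0\|_{L^\infty(\Omega)}$, $\Omega$, $T$, $A$, $\kappa$ and the family $(C_M)$. In particular, it is independent of $\nu,\alpha,\beta$, and it does not change when $a$ is replaced by $a_k$.

### 3.1. Problems $(\mathrm P^1_\nu)$–$(\mathrm P^3_\nu)$

**Theorem 3.1.** *For each of the three functionals, a stationary control with (3.3) satisfies $\|p\|_\infty\le C$ and*

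$$\|\nabla y\|_2+\|y\|_{8/3}+\|a(y)y\|_1\le C.\tag{3.4}$$

*Proof.* Setting $u$ to zero on a measurable set does not increase $\Psi$. Hence (3.2) gives $pu\ge0$ a.e.

Let $f=y_d-y-Vp$, so that $p=G^*f$ and $p-P_s^*p=sR_s^*f$. We have $P_su\in\mathbb K$ because $\alpha<0<\beta$. Moreover $\Psi(P_su)\le\Psi(u)$, by (2.6) and because $P_s$ is a contraction in $L^2(\Omega_T)$. Taking $v=P_su$ in (3.2) yields $\int uR_s^*f\ge0$, and $s\to0$ gives $\int uf\ge0$. Since $V\ge-\kappa$ and $pu\ge0$,

$$\int uy\le\int u\,(y_d+\kappa p)\le C(1+\|p\|_\infty).$$

Testing (1.1) with $y$ and using (2.1) and (3.3), we obtain

$$\Lambda\|\nabla y\|_2^2+\|a(y)y\|_1\le C(1+\|p\|_\infty).\tag{3.5}$$

By (2.4), $\|y(t)\|_{L^1(\Omega)}\le C$ for all $t$. Interpolation and Sobolev's inequality give

$$\|y\|_{8/3}^{8/3}\le\int_0^T\|y(t)\|_{L^1(\Omega)}^{2/3}\|y(t)\|_{L^6(\Omega)}^2\,dt\le C\|\nabla y\|_2^2.$$

By comparison, $|p|\le e^{\kappa T}G^*|y_d-y|$. With (2.3) this gives $\|p\|_\infty\le C(1+\|\nabla y\|_2^{3/4})$. Inserting this in (3.5) proves the theorem. $\square$

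### 3.2. Problem $(\mathrm P^3_\nu)$

**Theorem 3.2.** *Let $j=j_3$, let $u$ be stationary with (3.3), and put $m(x)=|u(x)|_T$. Then*

$$\|A^{-1}m\|_{L^\infty(\Omega)}+\|y\|_\infty\le C.\tag{3.6}$$

We bound a weighted energy of $y$ by the potential of $m$, and then bound the potential by a sublinear function of that energy. For the second bound we need a smooth test function that is aligned with $u$. The adjoint state has no known uniform modulus of continuity at this stage, because $V$ has no uniform upper bound. Step III circumvents this.

*Proof.* Let $\rho\in L^\infty(\Omega)$ satisfy $\rho\ge0$ and $\int_\Omega\rho=1$, and put $\psi=A^{-1}\rho\in H_0^1(\Omega)\cap L^\infty(\Omega)$. Then $0\le e^{-sA}\psi\le\psi$. By duality, $\|\psi\|_{L^2(\Omega)}\le C$. Define

$$X=\int_\Omega\psi m\,dx=\int_\Omega\rho\,A^{-1}m\,dx,\qquad E=\int\Big(\Lambda\psi|\nabla y|^2+\psi|a(y)y|+\tfrac12\rho y^2\Big).$$

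Both are finite. We show that $X\le C$ with $C$ independent of $\rho$.

*Step I. A weighted variational inequality.* Let $\mathbb K_0=\{v\in L^2(0,T):\alpha\le v\le\beta\}$ and $\gamma(v)=\frac\nu2|v|_T^2+\mu|v|_T$. Since $\Psi(u)=\int_\Omega\gamma(u(x))\,dx$, condition (3.2) localizes in $x$. For a.a. $x$,

$$H(x):=(p(x),u(x))_T-\gamma(u(x))=\max_{v\in\mathbb K_0}\big[(p(x),v)_T-\gamma(v)\big]\ge0.\tag{3.7}$$

Fix $s\in(0,T)$ and put $p_s(x',t)=p(x',t+s)$, which is zero for $t\ge T-s$. Delaying $v\in\mathbb K_0$ by the time $s$ preserves $\mathbb K_0$ and does not increase $\gamma$. Hence

$$(v,p_s(x'))_T\le H(x')+\gamma(v)\qquad\forall v\in\mathbb K_0.\tag{3.8}$$

For $x,x'\in\Omega$, let $v_{x,x'}(t)=u(x,t)$ where $u(x,t)p_s(x',t)\ge0$, and $v_{x,x'}(t)=0$ elsewhere. Then $v_{x,x'}\in\mathbb K_0$ and

$$\gamma(v_{x,x'})\le\gamma(u(x))-\mu\big(m(x)-|v_{x,x'}|_T\big).$$

Define

$$\begin{aligned}S(x)&=\int_\Omega h(s,x,x')\,(v_{x,x'},p_s(x'))_T\,dx'=\big(u^+(x),P_s^*(p^+)(x)\big)_T+\big(u^-(x),P_s^*(p^-)(x)\big)_T,\\ D(x)&=\int_\Omega h(s,x,x')\big(m(x)-|v_{x,x'}|_T\big)\,dx'\ge0.\end{aligned}$$

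Insert $v_{x,x'}$ in (3.8) and integrate against $h(s,x,x')\,dx'$. This measure has mass at most one and $\gamma\ge0$. With (3.7) we get

$$S+\mu D\le e^{-sA}H+\gamma(u)=e^{-sA}H-H+(u,p)_T\qquad\text{a.e. in }\Omega.$$

Moreover, $\int_\Omega\psi(e^{-sA}H-H)=\int_\Omega H(e^{-sA}\psi-\psi)\le0$. Therefore

$$\int_\Omega\psi\,(S+\mu D)\,dx\le\int\psi\,up.\tag{3.9}$$

*Step II. $E\le C(1+X)$.* Since $(u,P_s^*p)_T\le S$, inequality (3.9) gives $\int\psi u(p-P_s^*p)\ge0$. Divide by $s$ and let $s\to0$. As in the proof of Theorem 3.1, and using $\|p\|_\infty\le C$, we find

$$\int\psi\,uy\le\int\psi\,u\,(y_d+\kappa p)\le CX.$$

For $z\in H_0^1(\Omega)\cap L^\infty(\Omega)$, testing $A\psi=\rho$ with $z^2/2$ shows that

$$\int_\Omega\mathbf A\nabla z\cdot\nabla(\psi z)=\int_\Omega\psi\,\mathbf A\nabla z\cdot\nabla z+\frac12\int_\Omega\rho z^2.\tag{3.10}$$

Test (1.1) with $\psi y$. By (3.10) and (2.1),

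$$E\le\int\psi\,uy+\frac12\int_\Omega\psi y_0^2\,dx+2\kappa\int\psi y^2.$$

The last integral is at most $\|\psi\|_{L^2(\Omega)}\|y\|^2_{L^2(0,T;L^4(\Omega))}\le C$ by (3.4). Thus $E\le C(1+X)$.

*Step III. The control is aligned with the smoothed adjoint state.* Write (3.1) as

$$-\partial_tp+Ap+(V+\kappa)p=g,\qquad g=y_d-y+\kappa p.$$

Here $V+\kappa\ge0$, and $\|g\|_{8/3}\le C$ by Theorem 3.1. Given $t$, put $t_1=\min\{t+s,T\}$. The solution of $-\partial_tz+Az=|g|$ with $z(t_1)=p^\pm(t_1)$ is a nonnegative supersolution for $\pm p$. By (2.3),

$$p^\pm\le P_s^*(p^\pm)+\int_0^sP_\sigma^*|g|\,d\sigma\le P_s^*(p^\pm)+Cs^{1/16}.$$

Since $up=u^+p^++u^-p^-$, this and (3.7) give

$$\mu m\le(u,p)_T\le S+Cs^{1/16}m\qquad\text{a.e. in }\Omega.\tag{3.11}$$

Comparing with (3.9), we obtain $\int_\Omega\psi D\le Cs^{1/16}X$.

The functions $v_{x,x'}$ and $u(x)-v_{x,x'}$ are orthogonal. Hence

$$|u(x)-v_{x,x'}|_T^2=m(x)^2-|v_{x,x'}|_T^2\le2m(x)\big(m(x)-|v_{x,x'}|_T\big).$$

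The Cauchy–Schwarz inequality now yields

$$S(x)-(u(x),P_s^*p(x))_T=\int_\Omega h(s,x,x')\,\big(v_{x,x'}-u(x),p_s(x')\big)_T\,dx'\le C\sqrt{m(x)D(x)}.$$

Multiply by $\psi$ and integrate. The right-hand side contributes at most $C\big(X\int_\Omega\psi D\big)^{1/2}\le Cs^{1/32}X$. With (3.11) we arrive at

$$\int\psi\,u\,P_s^*p\ge\big(\mu-Cs^{1/32}\big)X.$$

Fix $\delta\in(0,T/2)$ with $C(2\delta)^{1/32}\le\mu/2$. This $\delta$ depends only on the quantities on which $C$ may depend. Then

$$\int\psi\,uq\ge\frac\mu2X\qquad\text{for}\quad q=\frac1\delta\int_\delta^{2\delta}P_s^*p\,ds.\tag{3.12}$$

*Step IV. $X\le C$.* We have $|q|\le C$. Also $|Aq|\le C$, because $Ae^{-\delta A}$ is bounded on $L^\infty(\Omega)$. Finally, $q(T)=0$ and $-\partial_tq+Aq=(P_\delta^*p-P_{2\delta}^*p)/\delta$, so $|\partial_tq|\le C$. From (3.10),

$$\Lambda\int\psi|\nabla q|^2\le\int\psi\,q\,Aq\le C.$$

For a.a. $t$, test $A\psi=\rho$ with $yq$, and test $Aq$ with $\psi y$. The product rule then gives

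$$\int_\Omega\mathbf A\nabla y\cdot\nabla(\psi q)=\int_\Omega\big(2\psi\,\mathbf A\nabla y\cdot\nabla q+\rho yq-\psi y\,Aq\big).$$

Testing (1.1) with $\psi q$ therefore yields

$$\int\psi\,uq=-\int_\Omega\psi y_0\,q(0)\,dx+\int\Big(-\psi y(\partial_tq+Aq)+\rho yq+2\psi\,\mathbf A\nabla y\cdot\nabla q+\psi\,a(y)q\Big).$$

The first two terms on the right are bounded by $C$, and the next two by $C\sqrt E$. For the last one we use (2.1). With (3.12), for every $M>0$,

$$\frac\mu2X\le C\Big(1+\sqrt E+MC_M+\frac EM\Big),$$

where $C$ does not depend on $M$. Insert $E\le C(1+X)$ and fix $M$ so large that the last term contributes at most $\frac\mu4(1+X)$. Then $X\le C(1+\sqrt X)$, so $X\le C$. Since $\rho$ was arbitrary, $A^{-1}m\le C$.

*Step V. The state.* Let $m(x)>0$. In (3.7) take $v=(1-\varepsilon\mathbb 1_I)u(x)$ with $I\subset(0,T)$ measurable, and let $\varepsilon\searrow0$. This gives $pu\ge\mu u^2/m$. Hence $|u(x,t)|\le\|p\|_\infty m(x)/\mu$ a.e. in $\Omega_T$. Consequently

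$$G|u|\le C\int_0^\infty e^{-sA}m\,ds=CA^{-1}m\le C,$$

and (2.4) completes the proof. $\square$

## 4. The measure-valued problems

For $u\in\mathcal M$, let $m_u(B)=|u|(B\times[0,T))$ be its spatial marginal. The Green potential of a measure $m$ on $\Omega$ is defined by $\int_\Omega\rho\,A^{-1}m\,dx=\int_\Omega A^{-1}\rho\,dm$ for $\rho\in L^\infty(\Omega)$.

**Theorem 4.1.** *For each of the three functionals, $(\mathrm P)$ has a solution. Every solution $(\bar y,\bar u)$ satisfies $\bar y\in L^2(0,T;H_0^1(\Omega))$ and $a(\bar y)\bar y\in L^1(\Omega_T)$. Moreover:*

1. *If $j=j_1$, then $|\bar y(x,t)|\le\ell(t):=e^{\kappa t}\max\{\|y_0\|_{L^\infty(\Omega)},\|y_d\|_\infty+\mu\kappa\}$ a.e.*
2. *If $j=j_3$, then $\bar y\in L^\infty(\Omega_T)$ and $A^{-1}m_{\bar u}\in L^\infty(\Omega)$.*

We first record a compactness property.

**Lemma 4.2.** *Let $(y_k,u_k)$ satisfy (2.7) and (3.4) with $b_k\in\{a,a_k\}$ in place of $a$ and with a common constant. Let $j(u_k)$ be bounded. Then, along a subsequence, $u_k\rightharpoonup^*u$ in $\mathcal M$ and $y_k\to y$ in $L^2(\Omega_T)$. The pair $(y,u)$ is admissible, satisfies (3.4), and $j(u)\le\liminf j(u_k)$.*

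*Proof.* By (2.1), the functions $b_k(y_k)$ are bounded in $L^1(\Omega_T)$ and equi-integrable. The compactness of $G$ gives a subsequence with $u_k\rightharpoonup^*u$ and $y_k\to y$ a.e. The bound in $L^{8/3}(\Omega_T)$ gives convergence in $L^2(\Omega_T)$. By Vitali's theorem $b_k(y_k)\to a(y)$ in $L^1(\Omega_T)$, so (2.7) passes to the limit. The remaining claims follow by lower semicontinuity. $\square$

*Proof of Theorem 4.1.*

**Case I: $j=j_1$.** Let $\Pi$ be the pointwise projection onto $[-\ell(t),\ell(t)]$. Let $v$ be bounded, and let $z$ be its state for $a_k$, where $k\ge\ell(T)$. Put $f=v-a_k(z)-\kappa\ell$.

Choose convex $C^2$ functions $\theta_\varepsilon$ that vanish on $(-\infty,0]$ and have slope one on $[\varepsilon,\infty)$. Since $\ell'=\kappa\ell$, formula (2.5) gives

$$\theta_\varepsilon(z-\ell)=G\big(\theta_\varepsilon'(z-\ell)f-\sigma_\varepsilon\big),\qquad\sigma_\varepsilon=\theta_\varepsilon''(z-\ell)\,\mathbf A\nabla z\cdot\nabla z\ge0.$$

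Testing the equation for $z$ with $\theta'_\varepsilon(z-\ell)$ shows that $\int\sigma_\varepsilon\le\int\theta'_\varepsilon(z-\ell)f$. Letting $\varepsilon\to0$ along a subsequence, we obtain

$$(z-\ell)^+=G\big(\mathbb 1_{\{z>\ell\}}f-\sigma_+\big),$$

where $\sigma_+\ge0$ is a measure of mass at most $\int_{\{z>\ell\}}f$. The same argument for $-z$ gives a measure $\sigma_-$. Hence $(\Pi z,\tilde v)$ is admissible for

$$\tilde v=\mathbb 1_{\{|z|\le\ell\}}v+\big[\mathbb 1_{\{z>\ell\}}(a(\ell)+\kappa\ell)+\sigma_+\big]-\big[\mathbb 1_{\{z<-\ell\}}(\kappa\ell-a(-\ell))+\sigma_-\big].$$

Both brackets are nonnegative. The mass of the first is at most

$$\int_{\{z>\ell\}}\big(v+a_k(\ell)-a_k(z)\big)\le\int_{\{z>\ell\}}\big(|v|+\kappa(z-\ell)\big),$$

and the second is estimated in the same way. Thus $j_1(\tilde v)\le j_1(v)+\kappa\|z-\Pi z\|_1$.

Given an admissible $(y,u)$, apply this to the sequence of Lemma 2.2 and pass to the limit. We obtain an admissible pair $(\Pi y,\tilde u)$ with $j_1(\tilde u)\le j_1(u)+\kappa\|y-\Pi y\|_1$. By the choice of $\ell$, we have $(y-\Pi y)(\Pi y-y_d)\ge\mu\kappa|y-\Pi y|$. Therefore

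$$J(\Pi y,\tilde u)+\tfrac12\|y-\Pi y\|_2^2\le J(y,u).$$

So there is a minimizing sequence with states bounded by $\ell$, and the compactness of $G$ yields a solution. The same inequality shows that every solution satisfies $|\bar y|\le\ell$.

Finally, put $\lambda=\bar u-a(\bar y)$ and $w=G\lambda=\bar y-y^0\in L^\infty(\Omega_T)$. The energy inequality for $R_sw=GR_s\lambda$ gives $\Lambda\|\nabla R_sw\|_2^2\le\|w\|_\infty j_1(\lambda)$. Letting $s\to0$ shows that $\bar y\in L^2(0,T;H_0^1(\Omega))$.

**Case II: $j=j_2$ or $j=j_3$.** Let $(\hat y,\hat u)$ be an admissible pair whose cost does not exceed that of the zero control. Let $v_k,z_k$ approximate it as in Lemma 2.2, and put $\omega(r)=\sqrt{1+r^2}-1$. Let $(y_k,u_k)$ minimize

$$J(y,u)+\int\omega(y-\hat y)$$

over the controls with $|u|\le1+\|v_k\|_\infty$, where $y$ is the state of $u$ for $a_k$. A minimizer exists by the direct method. Comparison with $v_k$ shows that the minimal value is at most $J(\hat y,\hat u)+o(1)$.

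The control $u_k$ is stationary in the sense of Section 3 for $\nu=0$, the nonlinearity $a_k$ and the target $y_d-\omega'(y_k-\hat y)$. Since $|\omega'|\le1$, condition (3.3) holds for large $k$, with $R$ independent of $k$ and of $(\hat y,\hat u)$. Theorem 3.1 and Lemma 4.2 give an admissible limit $(y,u)$ that satisfies (3.4) and

$$J(y,u)+\int\omega(y-\hat y)\le J(\hat y,\hat u).\tag{4.1}$$

Applying this to each member of a minimizing sequence, we get a minimizing sequence that satisfies (3.4) uniformly. Lemma 4.2 then gives a solution.

Now let $(\hat y,\hat u)=(\bar y,\bar u)$ be any solution. Then (4.1) forces $y=\bar y$, and $u=\bar u$ because $G$ is injective. So $\bar y$ satisfies (3.4).

For $j=j_3$, Theorem 3.2 applies to $(y_k,u_k)$. It gives $\|\bar y\|_\infty\le C$. For $\psi=A^{-1}\rho$ as in its proof, it also gives

$$\int_\Omega\psi\,dm_{\bar u}\le\liminf_{k\to\infty}\int\psi|u_k|\le C.$$

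Thus $A^{-1}m_{\bar u}$ is bounded. $\square$

The next theorem identifies $(\mathrm P)$ as the limit of $(\mathrm P_\nu)$. In particular, admitting measures does not lower the infimum over bounded controls.

**Theorem 4.3.** *Let $\nu\to0$, $\alpha\to-\infty$ and $\beta\to\infty$ along a sequence. For each of the three functionals, $\min(\mathrm P_\nu)\to\min(\mathrm P)$. Every sequence of global solutions has a subsequence that converges to a solution of $(\mathrm P)$, weakly-$*$ in $\mathcal M$ for the controls and in $L^2(\Omega_T)$ for the states. For $j_1$ and $j_3$ there is $C$ such that, for all $\nu,\alpha,\beta$,*

$$0\le\min(\mathrm P_\nu)-\min(\mathrm P)\le C\Big(\sqrt\nu+\frac1{|\alpha|}+\frac1\beta\Big).\tag{4.2}$$

*Proof.* Clearly $\min(\mathrm P_\nu)\ge\min(\mathrm P)$. Let $(\bar y,\bar u)$ solve $(\mathrm P)$.

**Case I: $j=j_1$ or $j=j_3$.** The function $w=G\bar u=\bar y-y^0+Ga(\bar y)$ is bounded by Theorem 4.1. Put $v=R_s\bar u=(w-P_sw)/s$. Then

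$$j(v)\le j(\bar u),\qquad\|v\|_\infty\le\frac{2\|w\|_\infty}s,\qquad\|v\|_2^2\le\|v\|_\infty\|v\|_1\le\frac Cs.$$

The function $G(v-\bar u)=R_sw-w$ is bounded by $2\|w\|_\infty$. Its $L^1$ norm is at most $s\,j_1(\bar u)$, since $w-P_\sigma w=\sigma R_\sigma\bar u$. By (2.8), $\|y_v\|_\infty\le C$ and $\|y_v-\bar y\|_1\le Cs$. Hence

$$J_\nu(v)\le J(\bar y,\bar u)+C\Big(s+\frac\nu s\Big).$$

For $s=\sqrt\nu+(1+2\|w\|_\infty)(|\alpha|^{-1}+\beta^{-1})$ we have $v\in\mathbb K$, and (4.2) follows.

**Case II: $j=j_2$.** Take the sequence $(y_k,u_k)$ constructed for $(\bar y,\bar u)$ in the preceding proof. It satisfies $y_k\to\bar y$ in $L^2(\Omega_T)$ and $\limsup j_2(u_k)\le j_2(\bar u)$. We have to replace $a_k$ by $a$.

Put $w_k=\vartheta_{k/2}(y_k)$ and $\tilde u_k=\vartheta'_{k/2}(y_k)u_k$. For large $k$, (2.5) gives $w_k=y^0+G(\tilde u_k+f_k-a(w_k))$ with

$$f_k=a_k(w_k)-\vartheta'_{k/2}(y_k)\,a_k(y_k)-\vartheta''_{k/2}(y_k)\,\mathbf A\nabla y_k\cdot\nabla y_k.$$

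Here we used $|w_k|\le k$. The function $f_k$ vanishes where $|y_k|\le k/2$. By (2.1) and (3.4),

$$\|f_k\|_1\le\frac Ck\Big(\|a_k(y_k)y_k\|_1+\|y_k\|_2^2+\|\nabla y_k\|_2^2\Big)\to0.$$

The first part of Lemma 2.1 gives $\|y_{\tilde u_k}-w_k\|_1\to0$. So $y_{\tilde u_k}\to\bar y$ in $L^1(\Omega_T)$, and in $L^2(\Omega_T)$ by (2.3) and (2.4). Since $|\tilde u_k|\le|u_k|$, we get $\limsup J(y_{\tilde u_k},\tilde u_k)\le\min(\mathrm P)$. Each $\tilde u_k$ is bounded and hence eventually feasible, so the optimal values converge.

In both cases, the convergence of solutions follows from Theorem 3.1 and Lemma 4.2. $\square$

**Theorem 4.4.** *Let $j=j_1$ or $j=j_3$, and let $(\bar y,\bar u)$ solve $(\mathrm P)$. Then the solution $\bar p\in W(0,T)\cap\mathcal C$ of (3.1) with $y=\bar y$ satisfies*

$$j^\circ(\bar p)\le\mu,\qquad\langle\bar u,\bar p\rangle=\mu\,j(\bar u).$$

*Proof.* Let $v\in L^\infty(\Omega_T)$ or $v=-\bar u$, and let $0<\varepsilon<1$. The function $w=y^0+G(\bar u+\varepsilon v)$ is bounded. Let $d$ be the bounded solution of $\partial_td+Ad+a(w+d)=0$ with $d(0)=0$. Then $(w+d,\bar u+\varepsilon v)$ is admissible.

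By (2.8), $z=w+d-\bar y$ satisfies $\|z\|_\infty\le C\varepsilon$. With $V=\partial_ya(\bar y)$ we thus have $z=G(\varepsilon v-Vz-r)$, where $\|r\|_1=o(\varepsilon)$ by dominated convergence. Since $\bar p=G^*(y_d-\bar y-V\bar p)$, it follows that

$$\int z\,(y_d-\bar y)=\varepsilon\langle v,\bar p\rangle+o(\varepsilon).$$

Optimality now gives $\varepsilon\langle v,\bar p\rangle\le\mu j(\bar u+\varepsilon v)-\mu j(\bar u)+o(\varepsilon)$. Bounded $v$ yield $j^\circ(\bar p)\le\mu$, and $v=-\bar u$ yields the equality. $\square$

## 5. Concentration of optimal controls

In this section $n\in\{2,3\}$. For compact $B\subset\Omega$ let

$$\operatorname{cap}(B)=\inf\big\{\|\nabla\zeta\|^2_{L^2(\Omega)}:\zeta\in C_c^\infty(\Omega),\ \zeta\ge1\text{ on }B\big\}.$$

Points have zero capacity, and so do line segments when $n=3$.

A curve $\xi$ has finite $q$-variation if the sums $\sum_i|\xi(t_{i+1})-\xi(t_i)|^q$ are bounded over all partitions. Rectifiable curves, and curves with Hölder exponent above $1/n$, have this property for some $q<n$.

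### 5.1. Sets that carry no mass

**Theorem 5.1.** *Let $(\bar y,\bar u)$ solve $(\mathrm P)$ for any of the three functionals.*

1. *If $B\subset\Omega$ is compact and $\operatorname{cap}(B)=0$, then $m_{\bar u}(B)=0$.*
2. *If $\xi:[0,T]\to\Omega$ is continuous and has finite $q$-variation for some $1\le q<n$, then $|\bar u|(\{(\xi(t),t):0\le t<T\})=0$.*
3. *If $j=j_3$, there is $C$ such that $m_{\bar u}(B)\le C\operatorname{cap}(B)$ for all compact $B\subset\Omega$.*

The proof uses a truncation technique from the theory of renormalized solutions [12, 14].

**Lemma 5.2.** *Let $\lambda\in\mathcal M$ with $w=G\lambda\in L^2(0,T;H_0^1(\Omega))$, and let $K\subset\Omega\times[0,T)$ be a Borel set of Lebesgue measure zero. Suppose that Lipschitz functions $0\le\psi_l\le1$ satisfy $\psi_l\to\mathbb 1_K$ pointwise, $\nabla\psi_l\rightharpoonup0$ in $L^2(\Omega_T)$ and $\partial_t\psi_l\to0$ in $L^1(\Omega_T)$. Then $|\lambda|(K)=0$.*

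*Proof.* For Lipschitz $\eta$ with compact support in $\Omega\times[0,T)$, define

$$L_k(\eta)=\int\Big(-\vartheta_k(w)\,\partial_t\eta+\mathbf A\nabla\vartheta_k(w)\cdot\nabla\eta+\eta\,\vartheta_k''(w)\,\mathbf A\nabla w\cdot\nabla w\Big).$$

By (2.2), $R_s\lambda\in L^2(\Omega_T)$. Hence $w_s=GR_s\lambda=R_sw$ belongs to $W(0,T)$, and $w_s\to w$ in $L^2(0,T;H_0^1(\Omega))$. Testing its equation with $\eta\vartheta_k'(w_s)$ gives

$$|L_k(\eta)|=\lim_{s\to0}\Big|\int\eta\,\vartheta_k'(w_s)R_s\lambda\Big|\le\lim_{s\to0}\int|\eta|\,R_s|\lambda|=\langle|\lambda|,|\eta|\rangle.$$

So $L_k$ is a measure $\phi_k|\lambda|$ with $|\phi_k|\le1$. Since $\vartheta_k(w)$ is bounded, the hypotheses imply $L_k(\eta\psi_l)\to0$ as $l\to\infty$. This means $\int_K\eta\phi_k\,d|\lambda|=0$ for all $\eta$. Hence $\phi_k=0$ holds $|\lambda|$-a.e. on $K$, and

$$|L_k(\eta)|\le\int_{K^c}|\eta|\,d|\lambda|.$$

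As $k\to\infty$, we have $|\vartheta_k''|\le C/k$, so that

$$L_k(\eta)\to\int(-w\,\partial_t\eta+\mathbf A\nabla w\cdot\nabla\eta)=\langle\lambda,\eta\rangle.$$

Thus $|\langle\lambda,\eta\rangle|\le\int_{K^c}|\eta|\,d|\lambda|$ for all $\eta$, which proves the claim. $\square$

*Proof of Theorem 5.1.* By Theorem 4.1, the lemma applies to $\lambda=\bar u-a(\bar y)$. This measure agrees with $\bar u$ on Lebesgue null sets.

(1) Take a minimizing sequence for $\operatorname{cap}(B)$, truncate it to $[0,1]$, and multiply by cut-off functions whose supports shrink to $B$ sufficiently slowly. This gives suitable time-independent functions $\psi_l$.

(2) Given $r>0$, let $t_0=0$. Let $t_{i+1}$ be the first time after $t_i$ at which $|\xi-\xi(t_i)|=r$, or $T$ if there is none. There are at most $1+Cr^{-q}$ steps. For small $r$, the piecewise linear interpolant $\xi_r$ satisfies

$$|\xi_r-\xi|\le2r,\qquad\int_0^T|\xi_r'|\,dt\le Cr^{1-q}.$$

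Take a smooth $0\le\chi\le1$ with $\chi=1$ for $|x|\le2$ and $\chi=0$ for $|x|\ge3$. Put $\psi_r(x,t)=\chi((x-\xi_r(t))/r)$. These functions converge pointwise to the indicator of the graph, and

$$\|\partial_t\psi_r\|_1\le Cr^{n-q}\to0,\qquad\|\nabla\psi_r\|_2^2\le Cr^{n-2}.$$

The gradients are bounded in $L^2(\Omega_T)$ and their supports shrink to a null set, so they tend weakly to zero.

(3) The potential $w=A^{-1}(m_{\bar u}|_B)$ satisfies $0\le w\le A^{-1}m_{\bar u}\le C$. Smoothing with $e^{-sA}$ shows that $w\in H_0^1(\Omega)$ and $\|\nabla w\|^2_{L^2(\Omega)}\le Cm_{\bar u}(B)$. For $\zeta$ as in the definition of the capacity,

$$m_{\bar u}(B)\le\int_\Omega\mathbf A\nabla w\cdot\nabla\zeta\le C\,m_{\bar u}(B)^{1/2}\|\nabla\zeta\|_{L^2(\Omega)}.\qquad\square$$

### 5.2. Examples

**Theorem 5.3.** *Let $A=-\Delta$, $a=0$, $y_0=0$ and $\mu>0$. Let $e(t)=c_T(T-t)$, with $c_T>0$ chosen so that $|e|_T=1$.*

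1. *Let $m\ge0$ be a measure with compact support in $\Omega$ and bounded Green potential. Then $m\otimes e(t)\,dt$ is the unique optimal control of $(\mathrm P^3)$ for some bounded target. A compact set $B\subset\Omega$ carries a nonzero optimal control of $(\mathrm P^3)$ for some bounded target if and only if $\operatorname{cap}(B)>0$.*
2. *For every exponent in $(0,1/n)$ there is a curve $\xi:[0,T]\to\Omega$, Hölder continuous with that exponent, such that $e(t)\delta_{\xi(t)}\,dt$ is the unique optimal control of $(\mathrm P^2)$ for some bounded target.*
3. *For every $\sigma\in(0,2)$ there are a bounded target and $c>0$ such that, for small $\nu$ and large $\beta$,*
$$\min(\mathrm P^3_\nu)-\min(\mathrm P^3)\ge c\big(\nu^{1-\sigma/4}+\beta^{1-4/\sigma}\big).$$
4. *If $n=2$, there is a bounded target for which the optimal state of $(\mathrm P^2)$ is unbounded.*

*Proof.* We use the customary device of prescribing the control and the adjoint state. Let $y=Gu\in L^2(\Omega_T)$ and $p=G^*f$ with $f\in L^{8/3}(\Omega_T)$. Suppose that $j^\circ(p)\le\mu$ and $\langle u,p\rangle\ge\mu j(u)$. For the target $y_d=y+f$ and every admissible $(z,v)$,

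$$J(z,v)-J(y,u)=\tfrac12\|z-y\|_2^2-\langle v-u,p\rangle+\mu j(v)-\mu j(u)\ge\tfrac12\|z-y\|_2^2.\tag{5.1}$$

Hence $(y,u)$ is the unique solution.

(1) Take $p=\mu\chi(x)e(t)$, where $\chi\in C_c^\infty(\Omega)$, $0\le\chi\le1$ and $\chi=1$ on $\operatorname{supp}m$. Then $j_3^\circ(p)\le\mu$ and $\langle u,p\rangle=\mu m(\Omega)\ge\mu j_3(u)$. Both $f$ and $Gu\le CA^{-1}m$ are bounded, so the target is bounded.

If $\operatorname{cap}(B)>0$, the equilibrium measure of $B$ is nonzero and has potential at most one. The converse is Theorem 5.1.

(2) Let $b\ge3$ be odd and $\mathbf 1=(1,\dots,1)$. Peano's zigzag ordering of the $b^n$ subcubes of $[0,1]^n$ of side $1/b$ provides similarities $S_i$ of $[0,1]^n$ onto these subcubes with

$$S_1(0)=0,\qquad S_i(\mathbf 1)=S_{i+1}(0),\qquad S_{b^n}(\mathbf 1)=\mathbf 1.$$

Replace each $S_i$ by the three maps $S_i$, $S_i(\mathbf 1-\cdot)$, $S_i$. This gives a chain $\tilde S_1,\dots,\tilde S_N$ with the same matching conditions, where $N=3b^n$. By the contraction principle there is a continuous curve $\xi:[0,1]\to[0,1]^n$ from $0$ to $\mathbf 1$ with

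$$\xi\big((i-1+t)/N\big)=\tilde S_i\,\xi(t),\qquad0\le t\le1,\quad1\le i\le N.$$

It maps each $N$-adic interval of length $N^{-l}$ into a cube of side $b^{-l}$. It is therefore Hölder continuous with exponent $\log b/\log N$, which tends to $1/n$ as $b\to\infty$.

The image of Lebesgue measure under $\xi$ is the unique probability measure that is invariant for the maps $\tilde S_i$ with equal weights [16]. This is Lebesgue measure on the cube. On an $N$-adic interval of length $N^{-l}$, the image measure thus has density at most $N^{-l}b^{nl}=3^{-l}$. With $\varepsilon=\log3/\log N$, it follows that

$$\int_Ig(\xi(t))\,dt\le C|I|^\varepsilon\int_{\mathbb R^n}g\,dx$$

for all intervals $I$ and all continuous $g\ge0$.

Rescale $\xi$ to a curve from $[0,T]$ into a closed cube in $\Omega$. Then

$$Gu(x,t)=\int_0^th(t-s,x,\xi(s))\,e(s)\,ds.$$

By the Gaussian bound, the times with $r\le t-s\le2r$ contribute at most $Cr^\varepsilon$. Summing over dyadic $r$ shows that $Gu$ is bounded. Take $p=\mu\chi e$ as in (1), with $\chi=1$ on the cube. Then $j_2^\circ(p)=\mu=\langle u,p\rangle$ and $j_2(u)\le1$, so (5.1) applies.

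(3) Apply (1) to the natural probability measure $m$ on a self-similar Cantor set of dimension $n-\sigma$. It gives mass at most $Cr^{n-\sigma}$ to balls of radius $r$, so its potential is bounded. The $r$-neighborhood of its support has volume at most $Cr^\sigma$.

Let $0\le\chi_r\le1$ be supported in this neighborhood, with $\chi_r=1$ on $\operatorname{supp}m$ and $|\Delta\chi_r|\le Cr^{-2}$. For every $v\in\mathbb K$,

$$1=\langle u,\chi_re\rangle\le Cr^{\sigma/2-2}\|Gv-Gu\|_2+C\min\{r^{\sigma/2}\|v\|_2,\ \beta r^\sigma\}.$$

By (5.1), $J_\nu(v)-\min(\mathrm P^3)\ge\frac12\|Gv-Gu\|_2^2+\frac\nu2\|v\|_2^2$. The right-hand side is therefore at least $cr^{4-\sigma}$ for $r=(2C\beta)^{-1/\sigma}$, and also for $r=\nu^{1/4}$ if $\nu>0$.

(4) By homogeneity it suffices to treat one value of $\mu$. Assume $0\in\Omega$ and put $\tau=t-T/2$. Choose a function $\varrho(x,\tau)\ge|\tau|$ that is smooth and positive away from the origin, satisfies $\varrho(rx,r^2\tau)=r^2\varrho(x,\tau)$, and equals $|\tau|$ on $\{|x|^2\le|\tau|\}$.

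For $s<\tau$, $s\neq0$, let $N(x,\tau,s)$ be the mean over $\{|x'|^2<|s|\}$ of the heat kernel of $\mathbb R^2$ at $(x-x',\tau-s)$. Put $c_0=N(0,0,-1)>0$ and

$$q=1+c_0\tau\log\frac1\varrho-c_0(\varrho-|\tau|),\qquad q_0=1+c_0\tau\log\frac1{|\tau|}.$$

Since $|\tau|\log(\varrho/|\tau|)\le\varrho-|\tau|$, we have $q\le q_0$, with equality on $\{|x|^2\le|\tau|\}$. By homogeneity,

$$\partial_tq+\Delta q=c_0\log(1/\varrho)+O(1).$$

Choose smooth cut-off functions $\chi(x)$ and $\zeta(\tau)$ with values in $[0,1]$, equal to one near zero. We take their supports so small that $q>0$ on $\operatorname{supp}(\chi\zeta)\subset\Omega_T$, and such that $\chi=1$ on $\{|x|^2\le|\tau|\}$ whenever $\zeta(\tau)\ne0$. Set

$$p=\chi\zeta q,\qquad u=\frac{\zeta q_0}{\pi|\tau|}\,\mathbb 1_{\{|x|^2<|\tau|\}},\qquad\mu=|\zeta q_0|_T.$$

Then $j_2^\circ(p)=j_2(u)=\mu$ and $\langle u,p\rangle=\mu^2$. Moreover, $f=-\partial_tp-\Delta p=-c_0\log(1/\varrho)+O(1)$.

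It remains to compute $y=Gu$. For sources in a compact subset of $\Omega$, the Dirichlet kernel and the free kernel differ by a bounded function. Hence

$$y=\int_{-T/2}^\tau(\zeta q_0)(s)\,N(x,\tau,s)\,ds+O(1).$$

We claim that $N\le C/\varrho$. By scaling we may assume $\varrho=1$. For small $|s|$, the source points stay away from $(x,\tau)$ and the kernel is bounded. For the other $s$ we use $N\le1/(\pi|s|)$.

Scaling to $s=-1$ instead, and using the smoothness of $N(\cdot,\cdot,-1)$, gives

$$\Big|N-\frac{c_0}{|s|}\Big|\le C\varrho^{1/2}|s|^{-3/2}\qquad\text{for }s\le-2\varrho.$$

Since $(\zeta q_0)(s)=1+O(|s|^{1/2})$, we conclude that $y=c_0\log(1/\varrho)+O(1)$. So $y$ is unbounded, while $y_d=y+f$ is bounded. $\square$

**Remark 5.4.** By part (4) and Theorem 4.3, the uniform $L^\infty$ bound of Theorem 3.2 fails for $j_2$. Letting $\sigma\to2$ in part (3) shows that the exponents in (4.2) are optimal for $j_3$. Also, the assumption $y_d\in L^\infty(\Omega_T)$ cannot be weakened to $y_d\in L^2(\Omega_T)$ in Theorem 5.1: the construction in (1) with $m=\delta_{x_0}$ gives a square integrable target.

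Three questions are not settled here. We do not know whether the optimal states of $(\mathrm P^1_\nu)$ are bounded in $L^\infty(\Omega_T)$ uniformly in $\nu,\alpha,\beta$. We have not derived an optimality system for $(\mathrm P^2)$ with general $a$. Finally, Theorems 5.1 and 5.3 do not cover the borderline Hölder exponent $1/n$.
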